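# How Many Bandwidths? Minimax Regression Discontinuity Estimation under Smoothness of the Outcome Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandwidth theory for regression discontinuity designs starts from the smoothness of the regression function and ends with one bandwidth on each side of the threshold. We ask what is optimal when smoothness is imposed on the conditional distribution of the data. We allow any seminorm bound on the $p$-th derivatives of regressions of functions of the data. The design must be regular, and the conditional distributions must be dominated by a multiple of an arbitrary reference law. For every such model and sample size we determine the minimax risk, up to constants that depend on neither the seminorm nor the law. It is attained by splitting the outcome into pieces, each with its own bandwidth. For outcomes with finite variance we also characterize the risk of the best single bandwidth, which can be polynomially larger. In our examples no estimator is both rate optimal and uniformly competitive with the best single bandwidth. Finally, we construct one data-driven estimator whose mean absolute error is within a factor $O((\log N)^{3/2})$ of the minimax value. This holds simultaneously for all reference laws with a finite mean and for a class of seminorms that includes bounds on derivatives of the conditional distribution function.

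**Keywords:** *Regression Discontinuity Designs, Bandwidth Selection, Minimax Estimation, No-Regret*

## 1 Introduction

A regression discontinuity (RD) analysis compares outcomes on the two sides of a threshold in a forcing variable (Hahn, Todd, and Van der Klaauw, 2001). Its accuracy depends on how far from the threshold one is willing to look. Imbens and Kalyanaraman (2010, IK from here on) derived the asymptotically optimal bandwidth for the local linear estimator. They also gave a data-driven rule with an asymptotic no-regret property. Later work added bias correction (Calonico, Cattaneo, and Titiunik, 2014) and a separate bandwidth for each side (Arai and Ichimura, 2018). Armstrong and Kolesár (2018) and Imbens and Wager (2019) replaced kernels by optimized weights. With Gaussian errors and a convex class of regression functions, such linear estimators are nearly minimax (Donoho, 1994).

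This theory uses only the smoothness of the conditional mean. The arguments that justify the design concern whole distributions. IK identify the effect from continuity of the conditional distribution functions. Lee (2008) derives the design from a smooth distribution of the forcing variable given each unit's type. The quantile literature differentiates the conditional distribution functions (Frandsen, Frölich, and Melly, 2012). Is a well-chosen bandwidth still the right answer when assumptions of this kind are made quantitative?

In general it is not. We work conditionally on a regular design, with conditional laws dominated by a multiple of a reference law, and with smoothness described by an arbitrary seminorm. The paper makes three contributions.

(i) We give a finite-sample formula for the minimax risk in every such model, up to constants that are the same for all of them (Theorem 3.1). A sum of local polynomial estimators, applied to pieces of the outcome with different bandwidths, always attains it.

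(ii) We characterize what one bandwidth can achieve when the outcome has finite variance (Theorem 3.2). Optimizing the weights or transforming the outcome does not improve that rate. Nor does any procedure that performs well whenever the regression function is flat. For example, suppose the conditional distribution function has a bounded second derivative in the forcing variable, and the reference law is Pareto with index three. The minimax rate is then $N^{-2/5}$, and the best single bandwidth gives $N^{-4/11}$. For bounded outcomes the second exponent can be arbitrarily close to $2/9$ while the first remains $2/5$.

(iii) We give a feasible estimator that selects a bandwidth for every level of the outcome (Theorem 4.1). Its mean absolute error is within $O((\log N)^{3/2})$ of the minimax value for every reference law with a finite mean and every seminorm satisfying Assumption 4.1. It uses no knowledge of either.

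Several ideas come from earlier work. Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2021) show that two-point lower bounds are tight for linear functionals on convex models. The last two papers obtain additive estimators by duality. Our lower bound also uses duality. What it adds is the explicit form of the optimal estimator and of its risk. The formula is a finite-sample relative of the norms in real interpolation theory (Bergh and Löfström, 1976).

Treating components at different resolutions is the principle of multilevel Monte Carlo (Giles, 2008). Jin, Lu, Blanchet, and Ying (2022) show that it yields minimax rates for learning operators between Hilbert spaces under a global loss. Yu and Jones (1998) let the bandwidth vary with the quantile being estimated. Our selection step follows Lepski (1990) and Goldenshluger and Lepski (2011). The comparison of two models in Theorem 3.2 follows the logic of Cai and Low (2005).

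## 2 Basic model

There are $N\ge2$ units. Unit $i$ has a forcing variable $X_i\in[-1,1]$ and is treated if $X_i\ge0$. Everything else recorded about the unit is collected in $S_i$, and the outcome is $Y_i=\psi(S_i)$ for a known function $\psi$. In the simplest case $S_i=Y_i$. We condition on the forcing variables throughout, and the $S_i$ are conditionally independent.

We describe the right side of the threshold. The left side is treated in the same way after reflection, and we add subscripts $\pm$ when both are needed. For $x\in[0,1]$ let $P_x$ be the law of $S_i$ given $X_i=x$, and for a function $T$ let
$$m_T(x)=\int T\,dP_x .$$
Put $\mu_+=m_\psi(0)$, and let $\mu_-$ be the corresponding mean without treatment. The estimand is $\tau=\mu_+-\mu_-$.

Fix an integer $p\ge1$ and write $r=p/(2p+1)$. Let $h_j=2^{-j}$ for $j=0,\dots,J$, and let $n_j$ be the number of units with $X_i\in[0,h_j]$. Let $w_{ij}$ be the weights of the local polynomial estimator at zero, with order $p-1$, the edge kernel, and bandwidth $h_j$. These weights vanish outside $[0,h_j]$ and reproduce polynomials of degree less than $p$. The local linear case is $p=2$, with $r=2/5$.

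Given functions $T_0,\dots,T_J$, which we call pieces, define
$$\hat\mu=\sum_{j=0}^J\sum_i w_{ij}\,T_j(S_i),\qquad \hat\tau=\hat\mu_+-\hat\mu_- . \tag{2.1}$$
The usual estimator sets one piece equal to $\psi$ and the others to zero.

## 3 Error Criterion and Infeasible Optimal Estimator

### 3.1 Error Criterion and Assumptions

Our criterion is the largest root mean squared error (RMSE) over a model. The model is specified by the following assumptions, in which $A\ge2$ is a constant. They apply to each side.

**Assumption 3.1:** *We have $1\le Nh_J\le A$. For every $j\le J$ the weights exist, $|w_{ij}|\le A/(Nh_j)$, and $n_j\le ANh_j$.*

**Assumption 3.2:** *There is a reference law $P$ with $\mathbb E_P|\psi|<\infty$ such that $P_x\le A\cdot P$ for all $x\in[0,1]$.*

**Assumption 3.3:** *There is a linear space $\mathcal T$ of $P$-integrable functions, containing the constants, and a seminorm $\|\cdot\|$ on $\mathcal T$ that vanishes on constants. For every $G\in\mathcal T$, the function $m_G$ is $p$ times differentiable on $[0,1]$, and $|m_G^{(p)}(x)|\le\|G\|$.*

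Let $\mathcal M$ be the set of data generating processes that satisfy Assumptions 3.2 and 3.3 on both sides, for given reference laws and seminorms. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $A$ and $p$, and $a\asymp b$ if also $b\lesssim a$.

Assumption 3.1 holds with high probability for the usual random designs (Lemma A.5). Assumption 3.2 says which outcome distribution we are near, and $P$ may be discrete or heavy tailed. If $\psi$ lies in the $L^1(P)$ closure of $\mathcal T$, then $m_\psi$ is continuous, so $\mu_+$ is the usual one-sided limit.

To give examples of Assumption 3.3, let $y_0$ be a median of $Y$ under $P$. Define the tail event $E_t=\{Y>t\}$ for $t\ge y_0$ and $E_t=\{Y\le t\}$ for $t<y_0$. Put $\pi(t)=P(E_t)\le1/2$.

**(a) Smooth mean.** Take $\mathcal T=\{a+b\psi\}$ and $\|a+b\psi\|=M|b|$. This is the usual restriction $|m_\psi^{(p)}|\le M$.

**(b) Smooth distribution function.** Take $S=Y$, and let $\omega\ge0$ be nondecreasing and concave. For finite sums over distinct $t_k$, put $\|a+\sum_kb_k\mathbf 1_{E_{t_k}}\|=\sum_k|b_k|\,\omega(\pi(t_k))$. Assumption 3.3 then says exactly that
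$$\left|\partial_x^pF_{Y|X}(t\mid x)\right|\le\omega(\pi(t))\quad\text{for all }t,x .$$
A constant $\omega$ is a uniform derivative bound.

**(c) Smooth conditional law.** Let $\mathcal T$ be the bounded measurable functions and $\|G\|=M\inf_a\|G-a\|_{L^q(P)}$, with $1\le q\le\infty$. The case $q=\infty$ is smoothness in total variation. The case $q=1$ is uniform smoothness of the likelihood ratio $dP_x/dP$.

### 3.2 The Minimax Risk

For an integrable function $T$ define the bias bound
$$B(h,T)=\inf_{G\in\mathcal T}\Big\{h^p\|G\|+\mathbb E_P|T-G|\Big\}.$$
Then define
$$R(\psi)=\inf_{T_0,\dots,T_J}\left\{\mathbb E_P\Big|\psi-\sum_jT_j\Big|+\sum_jB(h_j,T_j)+\Big(\sum_j\frac{\operatorname{Var}_P(T_j)}{Nh_j}\Big)^{1/2}\right\}, \tag{3.1}$$
where the infimum is over pieces in $L^2(P)$. The three terms measure the part of the outcome that is discarded, the smoothing bias, and the sampling error. We write $R=R(\psi)$.

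**Theorem 3.1:** (MINIMAX RISK) *Suppose Assumption 3.1 holds. There are constants $c,C>0$, depending only on $A$ and $p$, such that:*

*(i) for suitable pieces, the estimator (2.1) satisfies*
$$\sup_{\mathcal M}\ \big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2}\le C\,(R_++R_-);$$

*(ii) every estimator $\tilde\tau$ satisfies*
$$\sup_{\mathcal M}\ \Pr\big(|\tilde\tau-\tau|\ge c\,(R_++R_-)\big)\ge1/4 .$$

Thus $R_++R_-$ is the order of both the minimax RMSE and the minimax mean absolute error. The proof also shows that it is the order of the smallest worst-case expected length of a 95% confidence interval that is valid over $\mathcal M$.

With a single piece, $p=2$ and restriction (a), the trade-off in (3.1) is between $Mh^2$ and $(\operatorname{Var}_P(Y)/(Nh))^{1/2}$. Its solution has the form of the IK bandwidth. In general one part of the outcome may have high curvature and little variance, and another part the reverse. The first part calls for a narrow window and the second for a wide one. The theorem says that giving each part its own window is all that any estimator can do, up to a constant.

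### 3.3 What One Bandwidth Can Achieve

Let $d=\min_a\mathbb E_P|\psi-a|$ and $\sigma^2=\operatorname{Var}_P(\psi)$, and define
$$U=\min_{j\le J}\Big\{B(h_j,\psi)+\frac d{\sqrt{Nh_j}}\Big\}.$$
Let $\mathcal F$ be the set of processes that satisfy Assumption 3.2 and whose regression function $m_\psi$ is constant on each side. On $\mathcal F$ the widest bandwidth has RMSE $\lesssim(\sigma_++\sigma_-)/\sqrt N$.

**Theorem 3.2:** (ONE BANDWIDTH AND NO-REGRET) *Suppose Assumption 3.1 holds and $d_\pm>0$.*

*(i) If $\sigma_\pm<\infty$, the usual estimator with one suitable bandwidth on each side has RMSE $\lesssim(\sigma_+/d_+)U_++(\sigma_-/d_-)U_-$ on $\mathcal M\cup\mathcal F$.*

*(ii) Every estimator of the form*
$$a+\sum_{X_i\ge0}w_iT_+(S_i)+\sum_{X_i<0}w_iT_-(S_i)$$
*has worst-case RMSE $\gtrsim U_++U_-$ on $\mathcal M$. Here $a$, the weights, and the transformations $T_\pm$ may depend on the design and the model, but not on the $S_i$.*

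*(iii) Every estimator, of any form, has worst-case RMSE $\gtrsim U_++U_-$ on $\mathcal M\cup\mathcal F$.*

Part (ii) covers optimized linear estimators, and bias-corrected estimators with nonrandom bandwidths. It continues to apply if the outcome is first winsorized or smoothed.

Part (iii) reaches data-driven rules. Suppose that $U_++U_-$ is of order $N^{-\gamma}$ with $\gamma<1/2$, for fixed reference laws with finite variance. Consider a rule whose RMSE is within a factor $N^{o(1)}$ of that of the best bandwidth, uniformly on $\mathcal F$. Its RMSE on $\mathcal F$ is $o(N^{-\gamma})$, so its worst-case RMSE on $\mathcal M$ is at least of order $N^{-\gamma}$. If $R_++R_-$ is of smaller order, such a rule cannot be rate optimal. This statement concerns a uniform version of no-regret. IK's property holds for each fixed process, and is not contradicted.

Under restriction (a) we have $R\gtrsim U$, as shown in the Appendix. One bandwidth is then optimal up to the factor $\sigma/d$, in agreement with the existing theory.

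There is also a general limit on the gap. The seminorm $B(h_J,\cdot)$ is bounded by $\mathbb E_P|\cdot|$ and by each $B(h_j,\cdot)$, so $B(1/N,\psi)\le B(h_J,\psi)\le R$. Hence, if a fixed model has $R=O(N^{-r})$, then $B(h,\psi)=O(h^r)$, and
$$U=O\big(N^{-p/(4p+1)}\big). \tag{3.2}$$
Section 6.2 shows that this exponent cannot be improved.

## 4 Feasible Estimation

### 4.1 Proposed estimator

The optimal pieces depend on $P$ and on the seminorm. To avoid estimating them, we write the mean as an integral of the distribution function. We estimate that function with a separate data-driven bandwidth at each outcome level, and then integrate.

### 4.2 Algorithm

Let $L=2\log N$ and $\bar w_j=\max_i|w_{ij}|$. Carry out the following steps on each side.

**Step 1: Estimates and margins**

For each level $t$ and each $j$, calculate $\hat F_j(t)=\sum_iw_{ij}\mathbf 1_{Y_i\le t}$. Among the units with $X_i\in[0,h_j]$, count those with $Y_i\le t$ and those with $Y_i>t$. Let $n_j(t)$ be the smaller count, and put
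$$\rho_j(t)=\bar w_j\Big(\sqrt{2L\,n_j(t)}+3L\Big).$$

**Step 2: A bandwidth for each level**

Calculate
$$\Delta_j(t)=\max_{k\ge j}\Big(|\hat F_j(t)-\hat F_k(t)|-\rho_j(t)-\rho_k(t)\Big)_+ .$$
Let $\hat\jmath(t)$ be the smallest minimizer of $\Delta_j(t)+\rho_j(t)$, and set $\hat F(t)=\hat F_{\hat\jmath(t)}(t)$.

**Step 3: Integration**

Calculate
$$\hat\mu^*=\int_0^\infty(1-\hat F(t))\,dt-\int_{-\infty}^0\hat F(t)\,dt,\qquad \hat\tau^*=\hat\mu^*_+-\hat\mu^*_- .$$

The function $\hat F$ is constant between order statistics. It equals zero below the smallest outcome and one above the largest, so Step 3 is a finite sum.

### 4.3 Properties of the algorithm

Let $H_t$ be the half of the distribution opposite to $E_t$. That is, $H_t=\{Y\le y_0\}$ for $t\ge y_0$, and $H_t=\{Y\ge y_0\}$ otherwise.

**Assumption 4.1:** *Whenever $\pi(t)>0$, we have $\mathbf 1_{E_t}\in\mathcal T$, and $M_t=\|\mathbf 1_{E_t}\|$ satisfies*
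$$M_t\,\big|\mathbb E_P[G\mid E_t]-\mathbb E_P[G\mid H_t]\big|\le A\|G\|\quad\text{for all }G\in\mathcal T .$$
*The function $t\mapsto M_t$ is measurable.*

In words, the model allows mass to move between a tail and the opposite half about as fast as the bound on that tail's probability permits. Define
$$\varepsilon_n(t)=\min\Big\{\pi(t),\ \max\big\{(\pi(t)/n)^{1/2},\ (M_t^{1/p}\pi(t)/n)^r\big\}\Big\},$$
with $\varepsilon_n(t)=0$ if $\pi(t)=0$. Also define $D=\int\min\{\pi(t),1/N\}\,dt$.

**Lemma 4.1:** (THE RISK LEVEL BY LEVEL)

*(i) Restrictions (b) and (c) satisfy Assumption 4.1, for every $P$, $\omega$, $M$ and $q$.*

*(ii) Under Assumptions 3.1 and 4.1, $D\lesssim R$ and*
$$\sup_t|t-y_0|\,\varepsilon_N(t)\ \lesssim\ R\ \lesssim\ \int\varepsilon_N(t)\,dt\ \lesssim\ R\log N .$$

**Theorem 4.1:** (PROPERTIES OF $\hat\tau^*$) *Suppose Assumptions 3.1–3.3 and 4.1 hold on both sides. Then:*

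*(i) on each side,*
$$\mathbb E|\hat\mu^*-\mu|\lesssim\int\varepsilon_{N/L}(t)\,dt+L\cdot D;$$

*(ii)*
$$\mathbb E|\hat\tau^*-\tau|\lesssim(\log N)^{3/2}\,(R_++R_-).$$

The algorithm does not involve $P$ or the seminorm. By Theorem 3.1(ii), it is therefore minimax up to a logarithmic factor in all of these models at once. Logarithmic losses are characteristic of adaptation at a point (Lepski, 1990). We do not claim that the power $3/2$ is the smallest possible.

## 5 Extensions

### 5.1 Additional covariates

Covariates can be included in $S_i$, and Theorem 3.1 then applies as it stands. One usually also knows that their distribution does not jump at the threshold.

Let $\mathcal G$ be a linear space of functions that are integrable, with equal means, under $P_+$ and $P_-$. Let $\mathcal M_{\mathcal G}\subset\mathcal M$ impose $m_{g,+}(0)=m_{g,-}(0)$ for all $g\in\mathcal G$.

**Theorem 5.1:** (COVARIATES) *Under Assumption 3.1, the minimax RMSE over $\mathcal M_{\mathcal G}$ is*
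$$\asymp\ \inf_{g\in\mathcal G}\big\{R_+(\psi-g)+R_-(\psi-g)\big\}.$$

It is therefore enough to subtract one function, common to both sides, and then split the residual into pieces. The best function must take account of the bias terms in (3.1) as well as the variance.

### 5.2 The fuzzy design

In a fuzzy design, include the treatment $W_i$ in $S_i$. With a nonzero first stage, the effect equals $t$ exactly when the regression of $Y_i-tW_i$ has no jump. Theorem 3.1 applies to this constructed outcome for each $t$, and gives tests that can be inverted. We make no optimality claim for the ratio itself.

## 6 Two Illustrations

In this section both sides have the same reference law and seminorm. Constants may also depend on the parameters $\alpha$ and $s$.

### 6.1 A bounded derivative of the distribution function

Suppose $|\partial_x^pF_{Y|X}(t\mid x)|\le1$, which is restriction (b) with $\omega\equiv1$. Let $P(Y>t)=t^{-\alpha}$ for $t\ge1$, with $\alpha>2$, so that the variance is finite. Put $s=p(1-1/\alpha)$.

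**Corollary 6.1:** *Under Assumption 3.1,*
$$U\asymp N^{-s/(2s+1)},\qquad R\asymp\begin{cases}N^{-r}&\text{if }\alpha>1/r,\\ N^{-s/(p+1)}&\text{if }2<\alpha<1/r.\end{cases}$$
*In both cases $U/R$ grows as a positive power of $N$. If $\alpha>1/r$, then $\sup_{\mathcal M}\mathbb E|\hat\tau^*-\tau|\lesssim(\log N/N)^r$.*

Rare large outcomes can make the regression function rough. They have small probability, however, so their contribution can be estimated accurately in a narrow window. A single bandwidth forces that narrow window on the rest of the distribution too.

### 6.2 A bounded outcome

Let $S$ take values on the circle $[0,1)$, with $P$ uniform. Let $\mathcal T$ be the trigonometric polynomials, with $\|G\|=\|G^{(p)}\|_{L^2(P)}$. Given Assumption 3.2, this restriction holds up to a constant factor when each unit's $S$ is a function of $x$ with $p$ uniformly bounded derivatives, drawn independently of $X$. This follows from the chain rule and Poincaré's inequality.

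Let the outcome be the rough but bounded function
$$\psi=\sum_{k\ge1}2^{-ks}\phi_k,\qquad \phi_k(z)=\cos(2^{k+1}\pi z).$$

**Corollary 6.2:** *Under Assumption 3.1, if $r<s<p$, then $R\asymp N^{-r}$ and $U\asymp N^{-s/(2s+1)}$.*

As $s\downarrow r$, the exponent of $U$ approaches the limit in (3.2).

**Table 1: RATES OF CONVERGENCE FOR $p=2$**

| Model | Minimax | Best single bandwidth |
|---|---|---|
| Section 6.1, $\alpha=4$ | $N^{-2/5}$ | $N^{-3/8}$ |
| Section 6.1, $\alpha=3$ | $N^{-2/5}$ | $N^{-4/11}$ |
| Section 6.2, $s=1$ | $N^{-2/5}$ | $N^{-1/3}$ |
| Section 6.2, $s=1/2$ | $N^{-2/5}$ | $N^{-1/4}$ |

## 7 Conclusion

When smoothness is a property of the outcome distribution, the object to optimize is a division of the outcome among bandwidths. In the dominated seminorm models studied here, such a division always attains the minimax risk up to a constant, and a single bandwidth can lose a power of the sample size.

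The gain comes from the distributional assumption. Theorem 3.2(iii) shows that an estimator realizing it must perform worse than the best single bandwidth at some process with a flat regression function, so the researcher has a real choice to make. Our constants are not sharp, and we have not studied the algorithm numerically. Its guarantee is for absolute error under Assumption 4.1, which excludes the model of Section 6.2.

## Appendix

Fix a smooth function $\eta:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. Put
$$\theta=\min\Big\{\frac1{5A},\ \frac1{2\|\eta^{(p)}\|_\infty}\Big\}.$$
Call a function $v$ a *direction* if $|v|\le1$ and $\mathbb E_Pv=0$. The functionals $R(\cdot)$, $B(h,\cdot)$ and $T\mapsto\min_a\mathbb E_P|T-a|$ are seminorms on $L^1(P)$. Each is bounded by $\mathbb E_P|\cdot|$ and vanishes on constants.

**Lemma A.1:** *Let $\Phi$ be a seminorm with these two properties. There is a direction $v$ with $\mathbb E_P[v\psi]=\Phi(\psi)$ and $|\mathbb E_P[vT]|\le\Phi(T)$ for all $T$. Consequently $\Phi(\psi)\le\int\Phi(\mathbf 1_{E_t})\,dt$.*

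**Proof:** The Hahn–Banach theorem gives a linear functional that is dominated by $\Phi$ and equals $\Phi(\psi)$ at $\psi$. It has norm at most one on $L^1(P)$ and vanishes on constants, so it is represented by a direction. For the last claim, apply Fubini's theorem to $\psi-y_0=\int\operatorname{sign}(t-y_0)\mathbf 1_{E_t}\,dt$. □

We write $v^*$ for a direction with $\mathbb E_P[v^*\psi]=d$.

**Lemma A.2:** *Let $v$ be a direction. Suppose that either (1) $N\,\mathbb E_Pv^2\le1$, or (2) for some $h\in(0,1]$,*
$$Nh\,\mathbb E_Pv^2\le1\quad\text{and}\quad|\mathbb E_P[vG]|\le h^p\|G\|\ \text{ for all }G\in\mathcal T.$$
*Then $|\mathbb E_P[v\psi]|\le\sqrt2\,R$. In particular, $d/\sqrt N\le\sqrt2\,R$.*

**Proof:** Take any pieces. The discarded part contributes at most $\mathbb E_P|\psi-\sum_jT_j|$. In case (2), a piece with $h_j\ge h$ contributes at most $B(h,T_j)\le B(h_j,T_j)$. By the Cauchy–Schwarz inequality, the other pieces contribute at most
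$$\Big(\mathbb E_Pv^2\sum_{h_j<h}Nh_j\Big)^{1/2}\Big(\sum_j\frac{\operatorname{Var}_P(T_j)}{Nh_j}\Big)^{1/2}.$$
The first factor is at most $\sqrt2$. In case (1), use this last bound for all pieces, with $\sum_jh_j\le2$. The final claim is case (1) with $v=v^*/\sqrt N$. □

**Lemma A.3:** *Suppose the estimands of two processes differ by $\Delta$, and the chi-squared divergences of the individual observations sum to at most $\log2$. Then every estimator has error at least $\Delta/2$ with probability at least $1/4$ under one of the two processes.*

**Proof:** The divergence of the joint laws is at most $\prod_i(1+\chi_i^2)-1\le1$. Their total variation distance is therefore at most $1/2$. The two error events cover the sample space, so their respective probabilities sum to at least $1/2$. □

**Lemma A.4:** *Suppose $|\mathbb E_P[\delta T]|\le R(T)$ for all $T\in L^1(P)$. Then there is a family $P_x=(1+\theta\delta_x)P$ that satisfies Assumptions 3.2 and 3.3, with $\delta_0=\delta$ and $\sum_{X_i\ge0}\mathbb E_P\delta_{X_i}^2\le7A^2$.*

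**Proof:** The hypothesis implies that $\delta$ is a direction. On $V=L^2(P)^{J+1}$ consider the seminorms
$$\Phi(\mathbf T)=\sum_jB(h_j,T_j),\qquad\Psi(\mathbf T)=\Big(\sum_j\frac{\operatorname{Var}_P(T_j)}{Nh_j}\Big)^{1/2}.$$
The linear functional $\Lambda(\mathbf T)=\sum_j\mathbb E_P[\delta T_j]$ is at most $R(\sum_jT_j)\le\Phi(\mathbf T)+\Psi(\mathbf T)$.

Regard $\Lambda$ as a functional on the diagonal of $V\times V$. Extend it by Hahn–Banach under the seminorm $\Phi(\mathbf T)+\Psi(\mathbf T')$. This gives $\Lambda=\Lambda_1+\Lambda_2$ with $|\Lambda_1|\le\Phi$ and $|\Lambda_2|\le\Psi$.

Since $B(h_j,T)\le\mathbb E_P|T|$, we can write $\Lambda_1(\mathbf T)=\sum_j\mathbb E_P[a_jT_j]$ with directions $a_j$. The bound $|\mathbb E_P[a_jT]|\le B(h_j,T)$ extends from $L^2(P)$ to $L^1(P)$ by continuity. Hence
$$|\mathbb E_P[a_jG]|\le h_j^p\|G\|\quad\text{for }G\in\mathcal T. \tag{A.1}$$
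Put $b_j=\delta-a_j$. Then $|b_j|\le2$, $\mathbb E_Pb_j=0$, and $\Lambda_2(\mathbf T)=\sum_j\mathbb E_P[b_jT_j]$. Taking $T_j=Nh_jb_j$ in $|\Lambda_2|\le\Psi$ gives
$$\sum_jNh_j\,\mathbb E_Pb_j^2\le1 . \tag{A.2}$$

Set $a_{J+1}=0$ and $b_{J+1}=\delta$, and define
$$\delta_x=b_0+\sum_{j=0}^J\eta(x/h_j)\,(b_{j+1}-b_j).$$
For $x\le h_J/2$ this equals $\delta$. For $x\in[h_j/2,h_j]$ it equals $b_j+\eta(x/h_j)(a_j-a_{j+1})$, which is a convex combination of $b_j$ and $b_{j+1}$. Thus $|\delta_x|\le2$ and $\mathbb E_P\delta_x=0$, so $P_x$ is a probability law with $P_x\le2P$.

The function $m_G$ is smooth. On $[h_j/2,h_j]$, (A.1) gives
$$|m_G^{(p)}|\le\theta\,\|\eta^{(p)}\|_\infty\,h_j^{-p}\cdot2h_j^p\|G\|\le\|G\| .$$
Finally, by convexity, Assumption 3.1 and (A.2),
$$\sum_i\mathbb E_P\delta_{X_i}^2\le\sum_{j<J}n_j\big(\mathbb E_Pb_j^2+\mathbb E_Pb_{j+1}^2\big)+4n_J\le3A+4A^2\le7A^2 .\qquad\square$$

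**Proof of Theorems 3.1 and 5.1:**

*Upper bound.* Assumption 3.1 gives $\sum_i|w_{ij}|\le A^2$. Write $T=G+(T-G)$ with $G\in\mathcal T$. Apply Taylor's theorem to $m_G$, and use $|m_{T-G}|\le A\,\mathbb E_P|T-G|$. Taking the infimum over $G$,
$$\Big|\sum_iw_{ij}m_T(X_i)-m_T(0)\Big|\lesssim B(h_j,T). \tag{A.3}$$
The discarded part adds at most $A\,\mathbb E_P|\psi-\sum_jT_j|$ to the bias.

For the variance, let $s_j^2=\operatorname{Var}_P(T_j)$ and $z_j=s_j/\sqrt{Nh_j}$. We have $\operatorname{Var}_{P_x}\le A\operatorname{Var}_P$ and $\sum_i|w_{ij}w_{ik}|\le A^3/(N\max\{h_j,h_k\})$. Therefore
$$\operatorname{Var}(\hat\mu)\le A\sum_i\Big(\sum_j|w_{ij}|s_j\Big)^2\le A^4\sum_{j,k}2^{-|j-k|/2}z_jz_k\le6A^4\sum_jz_j^2 .$$
Choose pieces that come within a factor two of the infimum in (3.1). If $R=0$, then $d=0$ by Lemma A.2, and a constant piece is exact. This proves Theorem 3.1(i). On $\mathcal M_{\mathcal G}$, replacing $\psi$ by $\psi-g$ leaves $\tau$ unchanged, which gives the upper bound in Theorem 5.1.

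*Lower bound.* Theorem 3.1 is the case $\mathcal G=\{0\}$. On $L^1(P_+)\times L^1(P_-)$ define the seminorm
$$Q(T,T')=\inf_{g\in\mathcal G}\big\{R_+(T-g)+R_-(T'+g)\big\}.$$
The quantity in Theorem 5.1 is $Q^*=Q(\psi,-\psi)$. By Hahn–Banach there is a linear functional dominated by $Q$ that equals $Q^*$ at $(\psi,-\psi)$. It has the form $\mathbb E_{P_+}[\delta_+T]+\mathbb E_{P_-}[\delta_-T']$, and each $\delta_\pm$ satisfies the hypothesis of Lemma A.4. Since $Q(g,-g)=0$, we also have $\mathbb E_{P_+}[\delta_+g]=\mathbb E_{P_-}[\delta_-g]$ for all $g\in\mathcal G$.

Compare the process given by Lemma A.4 on both sides with the process that equals $P_\pm$ at every $x$. Both belong to $\mathcal M_{\mathcal G}$. Their estimands differ by $\theta Q^*$, and their divergences sum to at most $14A^2\theta^2\le\log2$. Lemma A.3 gives the lower bounds.

*Confidence intervals.* Under the constant process, a valid 95% interval contains both estimands with probability at least $0.95-0.05-1/2$. Its expected length is therefore at least $0.4\,\theta Q^*$. Markov's inequality and the upper bound give a valid interval whose length has the same order. □

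**Proof of Theorem 3.2:** Part (i) follows from (A.3) and the variance bound with one piece. We use $\sigma\ge d$, and that there is no bias on $\mathcal F$.

For (ii) and (iii) it suffices to prove the bound $U=U_+$, holding the left side at its reference law. Let $\kappa_j=B(h_j,\psi)$ and $u_j=d/\sqrt{Nh_j}$. Both are at most $d$.

If $\kappa_0\le u_0$, then $U\le2d/\sqrt N\lesssim R$, and Theorem 3.1(ii) applies. Otherwise let $j$ be the largest index with $\kappa_j>u_j$. If $j<J$, then $U\le2u_{j+1}=2\sqrt2\,u_j$. If $j=J$, then $U\le2d\le2\sqrt A\,u_j$. It remains to prove a lower bound of order $u_j$.

Write $\kappa=\kappa_j$, $u=u_j$ and $\eta_x=\eta(x/h_j)$. By Lemma A.1 there is a direction $v$ with $\mathbb E_P[v\psi]=\kappa$ and $|\mathbb E_P[vG]|\le h_j^p\|G\|$. For every $\lambda\in[0,1]$, the family $(1+\theta\lambda\eta_xv)P$ satisfies Assumptions 3.2 and 3.3.

*Part (iii).* Consider
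$$P_x=\Big(1+\theta\eta_x\frac u\kappa v\Big)P,\qquad P_x'=\Big(1+\theta\eta_x\frac u\kappa v-\theta\eta_x\frac ud v^*\Big)P .$$
The first process is in $\mathcal M$. The second has density between $1/2$ and $2$ and a constant regression function, so it is in $\mathcal F$. The estimands differ by $\theta u$. The divergences sum to at most $n_j\cdot2\theta^2u^2/d^2\le2A\theta^2\le\log2$. Apply Lemma A.3.

*Part (ii).* Let $z<\infty$ be the worst-case RMSE. Write $T=T_+$ and $W=\sum_{X_i\ge0}w_i$. For any direction $v'$, the constant families $(1\pm v')P$ are in the model. Comparing their biases gives
$$|\mathbb E_P[v'(\psi-WT)]|\le z. \tag{A.4}$$
We may assume $z<d/2$ and $z<u/(4\sqrt A)$, since otherwise there is nothing to prove.

Taking $v'=v^*$ shows that $W\ne0$, so we rescale to $W=1$. It also shows that $\operatorname{Var}_P(T)^{1/2}\ge\mathbb E_P[v^*T]\ge d/2$. The variance of the estimator under $P$ is at most $z^2$, so $(\sum_{X_i\ge0}w_i^2)^{1/2}\le2z/d$. Hence
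$$\Big|\sum_{X_i\ge0}w_i\eta_{X_i}\Big|\le\frac{2z}d\sqrt{n_j}\le\frac{2\sqrt A\,z}u\le\frac12 .$$
By (A.4), $|\mathbb E_P[vT]|\le\kappa+z$. The biases under $(1+\theta\eta_xv)P$ and under $P$ therefore differ by at least $\theta\{\kappa-(\kappa+z)/2\}$. This difference is at most $2z$, so $z\ge\theta\kappa/(4+\theta)\gtrsim u$. □

For the claim that $R\gtrsim U$ under restriction (a), only the case $\kappa>u$ remains. There $u\le Mh_j^p$. The direction $(u/d)v^*$ thus satisfies condition (2) of Lemma A.2 with $h=h_j$, which gives $R\gtrsim u\gtrsim U$.

**A choice of bandwidth.** Let $1\le n\le N$, and suppose $\varepsilon=\varepsilon_n(t)<\pi=\pi(t)$. Put $h=\pi/(n\varepsilon^2)$. The definition of $\varepsilon$ gives $h\le1$ and $M_th^p\le\varepsilon$. Also $1/(nh)=\varepsilon^2/\pi\le\varepsilon\le1$, so $h\ge1/N$. The smallest grid bandwidth $h_j\ge h$ is therefore at most $Ah$, and it satisfies
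$$M_th_j^p+\sqrt{\frac\pi{nh_j}}+\frac1{nh_j}\lesssim\varepsilon_n(t). \tag{A.5}$$

**Proof of Lemma 4.1:** (i) Consider (b). For any level $t'$, both $P(E_{t'}\mid E_t)$ and $P(E_{t'}\mid H_t)$ lie between zero and $\min\{1,\pi(t')/\pi(t)\}$. Monotonicity and concavity give
$$\omega(\pi(t))\min\{1,\pi(t')/\pi(t)\}\le\omega(\pi(t')).$$
Summing over the terms of $G$ proves the inequality in Assumption 4.1, with constant one.

For (c), we have $M_t\le M\pi(t)^{1/q}$. By Hölder's inequality, the conditional means of $G-a$ given $E_t$ and given $H_t$ are each at most $\pi(t)^{-1/q}\|G-a\|_{L^q(P)}$ in absolute value. This gives the constant two.

(ii) *The bound on $D$.* Let $\varphi$ be the indicator of the top $1/N$ of the distribution of $Y$, with a fractional value on an atom if needed. Let $H=\{Y\le y_0\}$ and $v=\varphi-\mathbf 1_H/(NP(H))$. This is a direction with $\mathbb E_Pv^2\le2/N$, and
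$$\mathbb E_P[vY]\ge\mathbb E_P[\varphi\,(Y-y_0)]=\int_{y_0}^\infty\min\{\pi(t),1/N\}\,dt .$$
Apply Lemma A.2 to $v/\sqrt2$. The lower tail is symmetric.

*The first inequality.* Fix $t$ with $\pi=\pi(t)>0$. Put $\varepsilon=\varepsilon_N(t)$, $h=\pi/(N\varepsilon^2)$, and
$$v=\frac\varepsilon A\Big(\frac{\mathbf 1_{E_t}}\pi-\frac{\mathbf 1_{H_t}}{P(H_t)}\Big).$$
This is a direction, with $Nh\,\mathbb E_Pv^2\le2/A^2\le1$ and $|\mathbb E_P[vY]|\ge\varepsilon|t-y_0|/A$.

If $h\ge1$, condition (1) of Lemma A.2 holds. If $h<1$, then $\varepsilon>(\pi/N)^{1/2}$. This forces $\varepsilon\le(M_t^{1/p}\pi/N)^r$, that is, $\varepsilon\le M_th^p$. Assumption 4.1 then gives condition (2). In either case $\varepsilon|t-y_0|\lesssim R$.

*The second inequality.* Discarding $\mathbf 1_{E_t}$ gives $R(\mathbf 1_{E_t})\le\pi(t)$. If $\varepsilon_N(t)<\pi(t)$, use it as a single piece with the bandwidth in (A.5). Thus $R(\mathbf 1_{E_t})\lesssim\varepsilon_N(t)$, and Lemma A.1 applies.

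*The third inequality.* The range $|t-y_0|\le d/\sqrt N$ contributes at most $d/\sqrt N\lesssim R$. On $|t-y_0|\ge Nd$, Markov's inequality gives $\pi(t)\le1/N$, so this range contributes at most $D$. Between the two, $\varepsilon_N(t)\lesssim R/|t-y_0|$, which integrates to $O(R\log N)$. □

**Proof of Theorem 4.1:** Let $F(t)=P_0(Y\le t)$. We show that for every $t$,
$$\mathbb E|\hat F(t)-F(t)|\lesssim\varepsilon_{N/L}(t)+L\min\{\pi(t),1/N\}. \tag{A.6}$$
Integrating over $t$ gives (i). Part (ii) then follows from $\varepsilon_{N/L}\le\sqrt L\,\varepsilon_N$ and Lemma 4.1. We fix $t$ and drop it from the notation, except in $n_j(t)$. Note that $|\hat F-F|\le A^2+1$ always.

*Case $\pi>1/N$.* Fix $j$. Let $Z,Z'$ be the two counts in Step 1, with means $\lambda,\lambda'$. By Bernstein's inequality, with probability at least $1-2e^{-L}$,
$$|\hat F_j-\mathbb E\hat F_j|\le\bar w_j\Big(\sqrt{2L\min\{\lambda,\lambda'\}}+L\Big).$$
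By Chernoff's bound, $Z\ge\lambda-\sqrt{2\lambda L}$ with probability at least $1-e^{-L}$. This implies $\sqrt\lambda\le\sqrt Z+\sqrt{2L}$. The same holds for $Z'$. The event
$$\Omega=\big\{|\hat F_j-\mathbb E\hat F_j|\le\rho_j\ \text{for all }j\big\}$$
therefore fails with probability at most $4(J+1)N^{-2}\lesssim1/N$.

Let $\beta_j=\max_{k\ge j}|\mathbb E\hat F_k-F|$. By (A.3), $\beta_j\lesssim\min\{M_th_j^p,\pi\}$. On $\Omega$ we have $\Delta_j\le2\beta_j$. For any $j$, the definitions of $\Delta$ and $\hat\jmath$ give
$$|\hat F_{\hat\jmath}-\hat F_j|\le\Delta_{\min\{j,\hat\jmath\}}+\rho_j+\rho_{\hat\jmath}\le2(\Delta_j+\rho_j).$$
So $|\hat F-F|\le5\beta_j+3\rho_j$ on $\Omega$.

Since $\mathbb E\,n_j(t)\le A^2Nh_j\pi$, Jensen's inequality bounds $\mathbb E\rho_j$. With $n=N/L$ we obtain, for every $j$,
$$\mathbb E|\hat F-F|\lesssim\min\{M_th_j^p,\pi\}+\sqrt{\frac\pi{nh_j}}+\frac1{nh_j}+\frac1N .$$
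If $\varepsilon_n<\pi$, use (A.5). If $\varepsilon_n=\pi$, take $j=0$, which gives $O(\pi+L/N)$. This proves (A.6) in the first case.

*Case $\pi\le1/N$.* Let $Z$ now count all units on this side whose outcome lies in $E_t$, so that $\mathbb EZ\le A^2N\pi\le A^2$. Let $\hat q_j=\sum_iw_{ij}\mathbf 1_{E_t}(S_i)$, which is either $\hat F_j$ or $1-\hat F_j$. Its target is at most $A\pi$. It therefore suffices to show that $\mathbb E|\hat q_{\hat\jmath}|\lesssim L\pi$.

If $Z=0$, then $\hat q_{\hat\jmath}=0$.

If $1\le Z\le L$, then $|\hat q_j|\le\bar w_jL\le\rho_j$ for all $j$. Hence $\Delta_0=0$ and $|\hat q_{\hat\jmath}|\le\rho_{\hat\jmath}\le\rho_0\lesssim L/N$. This event has probability at most $A^2N\pi$.

Finally, with $k=\lfloor L\rfloor+1$,
$$\Pr(Z\ge k)\le\frac{(\mathbb EZ)^k}{k!}\le\mathbb EZ\cdot e^{eA^2}e^{-k}\lesssim\pi ,$$
and $|\hat q_{\hat\jmath}|\le A^2$ on that event. Adding the three contributions completes the proof. □

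**Proof of Corollary 6.1:** Here $M_t=1$, so $\varepsilon_n(t)=\min\{\pi(t),(\pi(t)/n)^r\}$.

If $\alpha r>1$, then $\pi^r$ is integrable. Both the supremum and the integral in Lemma 4.1(ii) are then of order $N^{-r}$. If $\alpha r<1$, both are of order $t_*\pi(t_*)$, where $t_*$ solves $\pi(t_*)=N^{-p/(p+1)}$ in the upper tail. This equals $N^{-s/(p+1)}$.

By Lemma A.1, $B(h,\psi)\le\int\min\{h^p,\pi(t)\}\,dt\lesssim h^s$. Conversely, for small $h$ choose $t>y_0$ with $\pi(t)=h^p$, and put $v=\mathbf 1_{E_t}-h^p\mathbf 1_{H_t}/P(H_t)$. This is a direction, and $|\mathbb E_P[vG]|\le h^p\|G\|$ by the proof of Lemma 4.1(i). Hence $B(h,\psi)\ge\mathbb E_P[vY]\ge h^p(t-y_0)\gtrsim h^s$.

Balancing $h^s$ against $(Nh)^{-1/2}$ gives the order of $U$. The exponent $s/(2s+1)$ is less than $r$ because $s<p$. It is less than $s/(p+1)$ because $\alpha>2$.

The last claim follows from Theorem 4.1(i), since $D\asymp N^{-(1-1/\alpha)}$ and $1-1/\alpha>1/2>r$. □

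**Proof of Corollary 6.2:** We have $\|\phi_k\|\asymp2^{kp}$. Integration by parts gives $|\mathbb E_P[\phi_kG]|\le2^{-kp}\|G\|$.

For $2^k<N$, use $\phi_k$ as a single piece, with the smallest grid bandwidth that is at least $2^{-k}(2^k/N)^{1/(2p+1)}$. For $2^k\ge N$, discard it. This gives $R(\phi_k)\lesssim\min\{1,(2^k/N)^r\}$. Summing with weights $2^{-ks}$ yields $R\lesssim N^{-r}$, because $s>r$. Lemma A.2 with $h=N^{-1/(2p+1)}$ and $v=h^p\phi_1$ gives the reverse inequality.

Next, $B(h,\psi)\lesssim\sum_k2^{-ks}\min\{1,(2^kh)^p\}\lesssim h^s$, because $s<p$. For the smallest $k\ge1$ with $2^{-k}\le h$, we have $B(h,\psi)\ge\mathbb E_P[\phi_k\psi]=2^{-ks}/2\gtrsim h^s$. The order of $U$ follows as before. □

**Lemma A.5:** *Suppose the $X_i$ are independent draws from a density that is bounded and bounded away from zero on $[-1,1]$. For every $\gamma>0$ there is an $A$ such that, for all $N\ge A$ and a suitable $J$, Assumption 3.1 holds on both sides with probability at least $1-\gamma$.*

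**Proof:** Choose $J$ with $A_0\le Nh_J<2A_0$. Let $\Gamma_j$ be the kernel-weighted Gram matrix of $(1,X_i/h_j,\dots,(X_i/h_j)^{p-1})$, divided by $Nh_j$. The smallest eigenvalue of its expectation is bounded below uniformly in $j$. Its entries, and $n_j/(Nh_j)$, have bounded means and variances $O(1/(Nh_j))$.

Since $\sum_j1/(Nh_j)\le2/A_0$, Chebyshev's inequality applies to all $j$ at once. For large $A_0$, with probability at least $1-\gamma$, all the $\Gamma_j^{-1}$ and all the $n_j/(Nh_j)$ on both sides are bounded by a constant. The bound on the weights follows from the least squares formula. □
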